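# Determining the Number of Factors When Lead–Lag Correlations Are Unrestricted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria for the number of factors are justified by assumptions on the whole array of idiosyncratic errors. This paper asks what penalty is needed if the errors are jointly normal and we know only that each series, and each cross-section, has a covariance matrix with bounded eigenvalues. Let $n=\min(N,T)\to\infty$ and $m=\max(N,T)$. We find the critical penalty, including its constant. Its order is $1/n+(\ln n)/m$. If each series and each cross-section is white noise and the factors are strong, the Bai–Ng criteria $PC_{p1}$ and $PC_{p2}$ are consistent, while any smaller multiple of their penalties can fail in square panels. For such errors we also find the exact factor strength at which consistent counting becomes possible, and a feasible criterion that attains it. If the covariance bounds hold only on average and $m=n^\alpha$ with $\alpha>1$, the critical penalty is proportional to $\lfloor\alpha/(\alpha-1)\rfloor/n$, away from the jumps of this function.

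JEL Classification: C13, C38, C55

## 1 Introduction

A factor model separates the variation that is pervasive in a panel from the variation that is not. The errors are allowed some correlation across units at a given date and some correlation over time for a given unit. They can also be correlated in a third way, between unit $i$ at date $t$ and another unit $j$ at another date $s$. Such lead–lag correlation arises whenever a disturbance reaches different sectors or regions at different times. Gersing, Barigozzi, Rust and Deistler (2023) show that the idiosyncratic part of a static factor model can even contain dynamically common components.

Bai and Ng (2000), hereafter BN, limit lead–lag correlation through their Assumption C4, a summability condition on all the covariances of the array. Their consistency theorem accepts any vanishing penalty that dominates $1/\min(N,T)$. The penalties that they recommend contain an additional logarithm, with coefficient one. Their theory singles out neither the logarithm nor the coefficient.

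This paper asks what penalty is required when only the *margins* of the error array, meaning its individual rows and columns, are restricted. For jointly normal errors the question has an exact answer, and the answer accounts for both choices. The logarithm is needed in roughly square panels. When the margins are white noise, one is the smallest coefficient that works for all panel shapes. In that case the logarithm cannot be avoided by using another estimator, because it also appears in the strength that a factor needs in order to be detected.

Earlier work on the number of factors generally excludes this situation. Onatski (2010) and Ahn and Horenstein (2013) work with errors whose covariance is separable in units and dates. Bai and Ng (2023) assume directly that the squared spectral norm of the error matrix is $O_p(\max(N,T))$, which can fail here.

The closest results are in random matrix theory. The noncommutative Khintchine inequality (see Tropp, 2015) bounds the squared norm by a multiple of $m\ln m$, where $m=\max(N,T)$. Bandeira, Boedihardjo and van Handel (2023) improved this inequality using the largest eigenvalue of the covariance of the entries. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang (2026) sharpened the improvement by working on Fock space. We use the same representation, and we claim neither Lemma 1 below nor the order of magnitude of the bound in Theorem 1 as new. Brailovskaya and van Handel (2024) solved an exact extremal problem for moments when the entries are independent.

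Our contributions are the exact extremal problem for given margins, the resulting penalty and detection boundary with their constants, and a step-function law for margins restricted only on average.

Section 2 gives the assumptions and examples. Section 3 bounds the largest idiosyncratic eigenvalue, and Section 4 applies the bound to the number of factors. Section 5 treats restrictions that hold on average, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Preliminaries

The $T\times N$ data matrix is
$$X=S+e,\qquad S=F^0\Lambda^{0\prime}.$$
Let $e_t$ be the $N$-vector of errors at date $t$, and $\underline e_i$ the $T$-vector of errors of unit $i$. We write $s_j(A)$ for the $j$th largest singular value of $A$, $\|A\|=s_1(A)$, and $\|A\|_F$ for the Frobenius norm. Put
$$n=\min(N,T),\qquad m=\max(N,T),\qquad c=m/n .$$
Limits are taken along any sequence with $n\to\infty$, and distributions may change along the sequence. "With probability approaching one" is abbreviated w.p.a.1. The integers $0\le r<kmax$ are fixed.

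**Assumption 1: Factors.** $S$ has rank $r$ and is independent of $e$.

**Assumption 2: Strong factors.** If $r\ge1$, then $s_r(S)^2\ge\kappa NT$ w.p.a.1 for some $\kappa>0$.

**Assumption 3: Weakly dependent margins.** The $e_{it}$ are jointly normal with mean zero, and $\|Ee_te_t'\|\le M$ and $\|E\underline e_i\underline e_i'\|\le M$ for all $t$ and $i$.

**Assumption 4: White margins.** The $e_{it}$ are jointly normal with mean zero, and $Ee_te_t'=\sigma^2I_N$ and $E\underline e_i\underline e_i'=\sigma^2I_T$ for all $t$ and $i$, where $\sigma^2>0$.

Assumption 2 follows from Assumptions A and B of BN. Assumption 4 implies Assumption 3 with $M=\sigma^2$. It also implies every part of their Assumption C except C4.

Some restriction on the joint distribution, such as normality, is indispensable. If $e_{it}=u_iv_t$ with independent random signs $u_i$ and $v_t$, every row and every column is i.i.d., and yet $e$ is itself a strong factor.

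Three examples show the range of the assumptions.

1. *Separable errors.* Let $e=R^{1/2}\epsilon\,\Omega^{1/2}$, where $\epsilon$ has i.i.d. standard normal entries and $\|R\|\|\Omega\|\le M$. Then Assumption 3 holds and $\|e\|^2=O_p(m)$.

2. *Staggered transmission.* Let $e_{it}=f_{t-i}$, where the $f_t$ are i.i.d. $N(0,\sigma^2)$. This array is stationary and satisfies Assumption 4, but it violates C4. It is a random Toeplitz matrix, and such matrices are known to have a logarithmic factor in their norm (Meckes, 2007; Sen and Virág, 2013).

3. *Latin squares.* Suppose that $T=n$; otherwise exchange units and dates. Let $J$ be the largest power of two not exceeding $n/\ln n$. Put $n_1=J\lfloor n/J\rfloor$ and $d=\lfloor c\rfloor$, so that $n_1/n\to1$. Let
$$G=\mathbb Z_2^{\log_2J}\times\mathbb Z_{n_1/J}.$$
Label $n_1$ dates by $t\in G$, and $dn_1$ units by $(h,i)\in\{1,\dots,d\}\times G$. Set
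$$e^*_{(h,i),t}=f_h(i+t),$$
where the $f_h(y)$ are i.i.d. $N(0,\sigma^2)$. Fill each remaining cell with a new independent $N(0,\sigma^2)$ variable. No variable occurs twice in a row or in a column, so $e^*$ satisfies Assumption 4. Its blocks are group circulants, as studied by Meckes (2012).

## 3 The largest idiosyncratic eigenvalue

An information criterion overfits when the errors produce an eigenvalue larger than the penalty. We therefore begin with the largest eigenvalue that the margins permit. Define
$$K_c(x)=\tfrac12\big[x-c\ln(1+x/c)\big]=\tfrac12\int_0^x\frac{u\,du}{c+u},$$
and let $\Delta$ be the positive solution of
$$K_c(\Delta)=\ln n. \tag{1}$$
The function $K_c$ is increasing and convex, with $K_c(0)=0$. Moreover,
$$\max\big(2\ln n,\,2\sqrt{c\ln n}\big)\le\Delta\le2\ln n+2\sqrt{c\ln n}. \tag{2}$$
The lower bound follows from $K_c(x)\le\min(x/2,\,x^2/4c)$. The upper bound follows from $\ln(1+u+u^2/2)\le u$ at $u=2\sqrt{(\ln n)/c}$.

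**Theorem 1.** *(i) Under Assumption 3, for all $N$ and $T$, all integers $p\ge1$ and all $x>0$,*
$$E\,tr(ee')^p\le n\,(Mn)^p\,c(c+2)\cdots(c+2p-2), \tag{3}$$
$$P\big[\|e\|^2\ge M(m+nx)\big]\le n\exp(-K_c(x)). \tag{4}$$
*If $n$ is a power of two and $c$ is an integer, an array with white margins attains equality in (3) for all $p$.*

*(ii) For the array $e^*$ with $\sigma^2=M$, and every fixed $j$,*
$$s_j(e^*)^2=M\big[m+n\Delta(1+o_p(1))\big].$$

Thus in the worst case the eigenvalues behave like $n$ independent copies of $Mn\chi^2_c$. Part (ii) identifies their excess over $Mm$ even when that excess is of smaller order than $m$.

## 4 Estimating the number of factors

Let $\mu_j=s_j(X)^2$. The residual variance after $k$ principal components is $V(k)=(NT)^{-1}\sum_{j>k}\mu_j$. Let $\widehat k$ be the smallest minimizer of $V(k)+kg$ over $0\le k\le kmax$, where $g=g(N,T)$ is the penalty. Then
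$$\widehat k=\#\{j\le kmax:\ \mu_j>NTg\}. \tag{5}$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*(i) Under Assumptions 1–3, $P[\widehat k=r]\to1$ if $g\to0$ and*
$$g\ge M\Big(\frac1n+(1+\varepsilon)\frac\Delta m\Big).$$

*(ii) Under Assumption 1, with $e=e^*$ and $\sigma^2=M$, $P[\widehat k=kmax]\to1$ if*
$$g\le M\Big(\frac1n+(1-\varepsilon)\frac\Delta m\Big).$$

When $M$ is unknown, only the rate matters.

**Corollary 1.** *A penalty $g\to0$ is consistent for every $M$ and every model satisfying Assumptions 1–3 if and only if*
$$g\Big/\Big(\frac1n+\frac{\ln n}{m}\Big)\to\infty .$$
*The condition remains necessary if only the stationary errors of Example 2 are admitted.*

The logarithm is divided by the *larger* dimension. The BN condition $ng\to\infty$ therefore suffices in this class precisely when $n\ln n=O(m)$.

We next consider the criteria that BN recommend. With $\widehat\sigma^2=V(kmax)$, the penalties of $PC_{p1}$, $PC_{p2}$ and $PC_{p3}$ are, respectively,
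$$\widehat\sigma^2\,\frac{N+T}{NT}\ln\frac{NT}{N+T},\qquad \widehat\sigma^2\,\frac{N+T}{NT}\ln n,\qquad \widehat\sigma^2\,\frac{\ln n}{n}.$$
When $N=T$ and the margins are white, the first two are asymptotic to $2\sigma^2(\ln n)/n$. This is exactly the critical value in Theorem 2, so a finer argument is needed to decide on which side they fall.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(i) $PC_{p1}$ and $PC_{p2}$ select $r$ w.p.a.1 along every sequence with $n\to\infty$.*

*(ii) If either penalty is multiplied by a constant $\theta\in(0,1)$, and if $e=e^*$ and $c\to1$, the criterion selects $kmax$ w.p.a.1.*

*(iii) $PC_{p3}$ selects $r$ w.p.a.1 if $\liminf c>2$. It selects $kmax$ w.p.a.1 if $e=e^*$ and $\limsup c<2$.*

The three criteria are asymptotically equivalent in BN, but here they are not. Part (i) holds narrowly: at $N=T$ our bound on the probability that the errors cross the threshold is only of order $(\ln n)^{-1/2}$.

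It remains to ask whether another method could do better. Assumption 2 is now dropped. Define
$$PC^*(k)=V(k)+k\,\widetilde\sigma^2\Big(\frac1n+(1+\eta)\frac\Delta m\Big),\qquad \widetilde\sigma^2=\frac{n\,V(kmax)}{n-kmax},\qquad \eta=\frac1{\sqrt{\ln n}} .$$

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(i) Suppose that Assumptions 1 and 4 hold, and that either $r=0$ or $s_r(S)^2\ge(1+\varepsilon)\sigma^2n\Delta$ w.p.a.1. Then $PC^*$ selects $r$ w.p.a.1.*

*(ii) There is a random matrix $S$ of rank one, independent of $e^*$ and with $s_1(S)^2=(1-\varepsilon)\sigma^2n\Delta$, such that the total variation distance between the laws of $e^*$ and $S+e^*$ tends to zero. Hence no estimator is consistent in both models, even if it knows the full covariance of the errors.*

For normal errors with white margins, $\sigma^2n\Delta$ is therefore the minimax boundary for counting factors, whatever the shape of the panel. By (2), it is asymptotic to $2\sigma^2n\ln n$ if $c=o(\ln n)$, and to $2\sigma^2\sqrt{NT\ln n}$ if $c/\ln n\to\infty$. By comparison, the boundary for i.i.d. errors and proportional $N$ and $T$ is $\sigma^2\sqrt{NT}$ (Onatski, Moreira and Hallin, 2013).

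## 5 Margins restricted on average

Assumption 3 applies to every date and every unit. A weaker condition, in the spirit of Assumption C2 of BN, restricts only the average covariance matrices.

**Assumption 5: Average margins.** The $e_{it}$ are jointly normal with mean zero, $\|N^{-1}Eee'\|\le M$ and $\|T^{-1}Ee'e\|\le M$.

In elongated panels this changes the answer. Let $\gamma=\ln m/\ln c$.

**Theorem 5.** *Suppose that $c\to\infty$ and that $\gamma$ has a limit in $[1,\infty]$ other than $2,3,4,\dots$. Under Assumption 5,*
$$\|e\|^2\le Mm\lfloor\gamma\rfloor(1+o_p(1)),$$
*and some array satisfying Assumption 5 attains equality.*

*Consequently, for fixed $\varepsilon\in(0,1)$, a penalty $g\to0$ with $g\ge(1+\varepsilon)M\lfloor\gamma\rfloor/n$ is consistent under Assumptions 1, 2 and 5. A penalty $g\le(1-\varepsilon)M\lfloor\gamma\rfloor/n$ overfits w.p.a.1 for that array when $r=0$.*

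For $m=n^\alpha$ we have $\gamma=\alpha/(\alpha-1)$, so the critical penalty moves in whole steps.

| Range of $\alpha$ | $(2,\infty)$ | $(3/2,\,2)$ | $(4/3,\,3/2)$ | $(5/4,\,4/3)$ |
|---|---|---|---|---|
| Critical penalty | $M/n$ | $2M/n$ | $3M/n$ | $4M/n$ |

No logarithm is needed in any of these ranges, although the noncommutative Khintchine inequality would require one in all of them. Moment bounds that distinguish the row variance from the column variance go back to Haagerup and Thorbjørnsen (1999). The steps come from a further argument, Lemma 5, which uses the number of rows to limit how many fluctuations can reinforce one another. The extremal array is built from annihilation operators. Their fermionic counterparts were used for other sharp Khintchine constants by Haagerup and Musat (2007).

## 6 Concluding Remarks

For jointly normal errors, weak dependence along each row and each column is enough to estimate the number of strong factors. The cost of leaving lead–lag correlations unrestricted is given exactly by equation (1). With white margins, the penalties of $PC_{p1}$ and $PC_{p2}$ just cover that cost in square panels, and $PC^*$ attains the detection boundary for every panel shape.

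The results are worst-case statements. The least favorable array $e^*$ is not stationary, and for stationary errors we have shown only that the rate is sharp. Under Assumption 5, Theorem 1(ii) and Lemma 3 place the worst-case value of $\|e\|^2$ asymptotically between $2Mn\ln n$ and $M(m+n)\ln n$ when $c$ is bounded. We have not found its constant when $1<\lim c<\infty$, nor its behavior at the jumps in Theorem 5.

## Appendix

The assumptions and criteria are unchanged by transposition. We therefore take $T=n$ and $N=m$, and scale so that $M=1$ or $\sigma^2=1$, as appropriate.

Write $e=\sum_{l=1}^Lz_lA_l$, with nonrandom $n\times m$ matrices $A_l$ and i.i.d. standard normal $z_l$. Let $a$, $b$ and $v$ be numbers such that
$$\sum_lA_lA_l'\le aI_n,\qquad\sum_lA_l'A_l\le bI_m,\qquad\Big\|\sum_lx_lA_l\Big\|_F^2\le v\|x\|^2\ \text{ for all }x .$$
The last inequality says that the covariance matrix of $\mathrm{vec}(e)$ has norm at most $v$.

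Under Assumption 3 or 5 we may take $a=m$ and $b=n$. Under Assumption 3 we may also take $v=n$, because the standard deviation of $\sum_ty_t'e_t$ is at most $\sum_t\|y_t\|\le(n\sum_t\|y_t\|^2)^{1/2}$.

We use standard facts about Hermite polynomials (Janson, 1997). Let $\mathcal H_q$ be the span of the Hermite polynomials of total degree $q$ in $z$, with the $L^2$ inner product. These spaces are mutually orthogonal. The derivative $\partial_l$ maps $\mathcal H_q$ into $\mathcal H_{q-1}$, and its adjoint $\partial_l^*=z_l-\partial_l$ maps $\mathcal H_q$ into $\mathcal H_{q+1}$. Also
$$\partial_l\partial_j^*=\delta_{jl}+\partial_j^*\partial_l,\qquad\sum_l\partial_l^*\partial_l=q\ \text{ on }\mathcal H_q .$$

On vector-valued polynomials define $U=\sum_lA_l'\partial_l^*$ and $W=\sum_lA_l\partial_l^*$. Multiplication by $e'$ is $U+W^*$, and multiplication by $e$ is $W+U^*$. Let $\|U\|_q$ and $\|W\|_q$ be the norms of the restrictions to $\mathbb R^n\otimes\mathcal H_q$ and $\mathbb R^m\otimes\mathcal H_q$.

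**Lemma 1.** $\|U\|_q^2\le a+q\min(a,v)$ *and* $\|W\|_q^2\le b+q\min(b,v)$.

**Proof.** For $\psi\in\mathbb R^n\otimes\mathcal H_q$, the commutation relation gives
$$\|U\psi\|^2=\sum_l\|A_l'\psi\|^2+\sum_{j,l}\langle A_l'\partial_j\psi,\,A_j'\partial_l\psi\rangle. \tag{6}$$
The first sum is at most $a\|\psi\|^2$.

For $y_1,\dots,y_L\in\mathbb R^n$, let $B(y)=\sum_{j,l}(A_l'y_j)'(A_j'y_l)$. By Cauchy–Schwarz,
$$|B(y)|\le\sum_{j,l}\|A_l'y_j\|^2\le a\sum_j\|y_j\|^2 .$$
Next put $Y_{tis}=\sum_lA_l(t,i)y_l(s)$. Then $B(y)=\sum_{t,i,s}Y_{tis}Y_{sit}$, so
$$|B(y)|\le\sum_s\Big\|\sum_ly_l(s)A_l\Big\|_F^2\le v\sum_l\|y_l\|^2 .$$
Apply both bounds with $y_l=\partial_l\psi$, take expectations, and use $\sum_l\|\partial_l\psi\|^2=q\|\psi\|^2$. The bound for $W$ follows on transposing the $A_l$. ∎

**Lemma 2.** *For $J$ and $d$ as in Example 3 and fixed $\varepsilon\in(0,1)$,*
$$J\cdot P[\chi_d^2\ge d+(1-\varepsilon)\Delta]\to\infty .$$

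**Proof.** Since $0\le c-d<1\le d$,
$$K_d(x)-K_c(x)=\frac12\int_0^x\frac{(c-d)u\,du}{(c+u)(d+u)}\le\frac{x\ln(1+x)}{2(c+x)},\qquad K_c(x)\ge\frac{x^2}{4(c+x)} .$$
Because $\Delta\to\infty$, it follows that $K_d(\Delta)=(1+o(1))\ln n$.

By Stirling's formula, the $\chi^2_d$ density at $d+x$, $x\ge0$, is at least $\kappa_0\sqrt d\,(d+x)^{-1}\exp(-K_d(x))$, where $\kappa_0>0$ is an absolute constant. Integrate over $(1-\varepsilon)\Delta\le x\le(1-\varepsilon/2)\Delta$ and use the convexity of $K_d$. The probability is then at least
$$\frac{\kappa_0\varepsilon}2\cdot\frac{\sqrt d\,\Delta}{d+\Delta}\,\exp\big(-(1-\varepsilon/2)K_d(\Delta)\big).$$
The middle fraction is at least $1/2$, since $\Delta\ge\sqrt d\ge1$. The probability is therefore at least $n^{-1+\varepsilon/2+o(1)}$, while $J\ge n/(2\ln n)$. ∎

**Proof of Theorem 1.** Regard a unit vector $u\in\mathbb R^n$ as a constant polynomial. Then
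$$u'E(ee')^pu=\big\langle u,\,[(W+U^*)(U+W^*)]^pu\big\rangle .$$
In each term of the expansion, the degree moves up or down by one at each of $2p$ steps. The term vanishes unless the degree follows a Dyck path, that is, unless it stays nonnegative and ends at zero.

Along such a path the polynomial takes values in $\mathbb R^n$ at even degrees and in $\mathbb R^m$ at odd degrees. A step between degrees $q$ and $q+1$ therefore applies $U$ or $U^*$ if $q$ is even, and $W$ or $W^*$ if $q$ is odd. By Lemma 1 its norm is at most $\sqrt{n\beta_q}$, where
$$\beta_q=c+q\quad(q\text{ even}),\qquad\beta_q=q+1\quad(q\text{ odd}).$$
Each level is crossed equally often in the two directions. Hence $u'E(ee')^pu\le n^pD_p$, where $D_p$ is the sum, over Dyck paths of length $2p$, of the product of $\beta_q$ over the upward steps $q\to q+1$.

The path expansion of continued fractions and Euler's identity (see Flajolet, 1980) give, as formal power series,
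$$\sum_pD_pw^p=\frac1{1-cw/(1-2w/(1-(c+2)w/(1-4w/(1-\cdots))))}=\sum_pc(c+2)\cdots(c+2p-2)\,w^p .$$
Summing over an orthonormal basis of $\mathbb R^n$ proves (3).

It follows that $E\,tr\exp(\theta ee'/n)\le n(1-2\theta)^{-c/2}$ for $0<\theta<1/2$. Markov's inequality with $2\theta=x/(c+x)$ gives (4). By convexity of $K_c$, for every $\delta>0$,
$$P\big[\|e\|^2\ge m+(1+\delta)n\Delta\big]\le n^{-\delta}. \tag{7}$$

Now consider $e^*$. Let $\omega$ range over the $J$ homomorphisms $G\to\{\pm1\}$ that are trivial on the last factor of $G$. The vectors $u_\omega=\omega/\sqrt{n_1}$, extended by zeros, are orthonormal in $\mathbb R^n$. Put
$$Z_{\omega h}=n_1^{-1/2}\sum_{y\in G}\omega(y)f_h(y).$$
The vectors $Z_\omega\in\mathbb R^d$ are independent and standard normal. Coordinate $(h,i)$ of $e^{*\prime}u_\omega$ is $\omega(i)Z_{\omega h}$. On the labeled units, the vectors $e^{*\prime}u_\omega$ are therefore orthogonal, with squared lengths $n_1\|Z_\omega\|^2$.

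If $n$ is a power of two and $c$ is an integer, the same construction with $J=n$ has eigenvalues distributed as $n\chi^2_c$. This gives equality in (3).

In general, Lemma 2 shows that w.p.a.1 the $j$ largest values of $\|Z_\omega\|^2$ are at least $d+(1-\varepsilon)\Delta$. Collect the corresponding $u_\omega$ in an $n\times j$ matrix $R$. The $m-dn_1$ unlabeled units are independent of $R$, so they contribute $(m-dn_1)I_j+O_p(\sqrt m)$ to $R'e^*e^{*\prime}R$. Thus
$$s_j(e^*)^2\ge\lambda_{\min}(R'e^*e^{*\prime}R)\ge m+(1-\varepsilon)n_1\Delta-O_p(\sqrt m).$$
Here $n_1/n\to1$, $\sqrt m=o(n\Delta)$, and $\varepsilon$ is arbitrary. Together with (7), this proves (ii). ∎

**Proof of Theorem 2.** Weyl's inequalities give
$$\mu_{r+1}\le\|e\|^2,\qquad\sqrt{\mu_r}\ge s_r(S)-\|e\|,\qquad\mu_{kmax}\ge s_{kmax+r}(e)^2, \tag{8}$$
where the middle inequality is omitted if $r=0$.

In case (i), (7) gives $\|e\|^2<NTg=o(NT)$ w.p.a.1. Hence $\mu_{r+1}<NTg<\mu_r$ w.p.a.1, and (5) applies. In case (ii), Theorem 1(ii) gives $\mu_{kmax}>NTg$ w.p.a.1. ∎

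**Proof of Corollary 1.** By (2), $m+n\Delta\le2m+3n\ln n$. Sufficiency then follows from Theorem 2.

For necessity, take Example 2 with $\sigma^2=1$. Any single row shows that $\|e\|^2\ge m(1+o_p(1))$.

Next evaluate the quadratic form of the leading $n\times n$ block at the complex unit vector with entries $n^{-1/2}\exp(2\pi\mathrm ijt/n)$. Its value is
$$\sum_{h=0}^{n-1}\zeta_h\exp(-2\pi\mathrm ijh/n),\qquad\zeta_h=(1-h/n)f_h+(h/n)f_{h-n}.$$
The $\zeta_h$ are independent normal variables with variances at least $1/2$. By Anderson's (1955) inequality, reducing each variance to $1/2$ makes the largest modulus over $j$ stochastically smaller. After this reduction, the squared moduli for $1\le j<n/2$ are independent exponentials with mean $n/2$. Hence $\|e\|^2\ge(\tfrac12-o_p(1))\,n\ln n$.

The two bounds imply that $\|e\|^2>\sigma^2(m+n\ln n)/4$ w.p.a.1, for any $\sigma^2$. If the ratio in the corollary is at most $C$ along a subsequence, take $r=0$ and $\sigma^2=4C$. Then $\widehat k\ge1$ w.p.a.1 along that subsequence. ∎

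Theorem 3 requires a tail bound that retains the factor $1/x$ of the normal tail. Recovering this factor from test functions with a convex second derivative is an idea of Eaton (1974) and Pinelis (1994).

**Lemma 3.** *Under Assumption 5 with $M=1$, there is an absolute constant $C_0$ such that, for $x\ge2$,*
$$P\big[\|e\|^2\ge\tfrac12(m+n)x^2\big]\le C_0\,n\,x^{-1}\exp(-x^2/2).$$

**Proof.** Divide $e$ by $\sqrt{(m+n)/2}$, so that $a=2m/(m+n)$ and $b=2n/(m+n)$. Let
$$Y=\begin{pmatrix}0&e\\e'&0\end{pmatrix}=\sum_lz_lB_l,\qquad\text{so that}\qquad\sum_lB_l^2\le\mathrm{diag}(aI_n,\,bI_m).$$
The eigenvalues of $Y$ are $\pm s_j(e)$ for $j\le n$, together with $m-n$ zeros.

Let $x_0=x-1/x$ and $\phi(y)=(|y|-x_0)_+^4$. Put $\phi_s(y)=E\phi(y+\sqrt{1-s}\,Z)$ for $0\le s\le1$, with $Z$ standard normal. Then $\phi_s''$ is even, nonnegative and convex, and $\partial\phi_s/\partial s=-\phi_s''/2$.

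Let $A$ be symmetric with eigenvalues $y_j$ and orthonormal eigenvectors $w_j$, and let $B$ be symmetric. Then
$$\frac{d^2}{d\tau^2}\,tr\,\phi_s(A+\tau B)\Big|_{\tau=0}=\sum_{j,k}\frac{\phi_s'(y_j)-\phi_s'(y_k)}{y_j-y_k}(w_j'Bw_k)^2\le tr[\phi_s''(A)B^2].$$
The inequality holds because each divided difference is an average of the convex function $\phi_s''$, and so is at most $[\phi_s''(y_j)+\phi_s''(y_k)]/2$.

Define
$$\Psi(s)=E\,tr\,\phi_s(\sqrt sY)-(m-n)\phi_s(0),\qquad\Sigma_s=E\sum_{j\le n}\phi_s''(\sqrt s\,s_j(e)).$$
The matrix $\phi_s''(\sqrt sY)$ is positive semidefinite, and it is block diagonal because $\phi_s''$ is even. Its blocks have expected traces $\Sigma_s$ and $\Sigma_s+(m-n)\phi_s''(0)$. Gaussian integration by parts therefore gives
$$\Psi'(s)\le-\Sigma_s+\tfrac12\big[(a+b)\Sigma_s+b(m-n)\phi_s''(0)\big]\le n\,\phi_s''(0).$$

Now $\Psi(0)=2nE\phi(Z)$ and $\int_0^1\phi_s''(0)\,ds=2E\phi(Z)$. Hence
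$$2x^{-4}P[\|e\|\ge x]\le\Psi(1)\le4nE\phi(Z).$$
Finally, $E\phi(Z)\le48\,x_0^{-5}\exp(-x_0^2/2)$, while $x_0\ge3x/4$ and $x_0^2\ge x^2-2$. ∎

**Lemma 4.** *Under Assumptions 1 and 4 with $\sigma^2=1$, $\widetilde\sigma^2=1+O_p(m^{-1/2})$.*

**Proof.** Condition on $S$, and write its singular value decomposition as $S=RDQ'$, with $D$ of size $r\times r$. Let $k=kmax$. For a centered normal vector $\xi$ with covariance $\Omega$,
$$\mathrm{var}\,\|\xi\|^2\le2\|\Omega\|\,tr\,\Omega. \tag{9}$$

Let $\Pi$ be an orthogonal projection of rank $n-k$, depending only on $S$, with $\Pi S=0$. By (9) and $v=n$,
$$\sum_{j>k}\mu_j\le\|\Pi e\|_F^2=(n-k)m+O_p(n\sqrt m).$$

In the other direction, $XX'\ge e(I-QQ')e'$ and $E\|eQ\|_F^2=rn$. By (7) and (9),
$$\sum_{j>k}\mu_j\ge\|e\|_F^2-\|eQ\|_F^2-k\|e\|^2\ge(n-k)m-O_p(n\sqrt m+n\Delta).$$
By (2), $\Delta=o(\sqrt m)$. All bounds are uniform in $S$, and division by $(n-k)m$ completes the proof. ∎

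**Proof of Theorem 3.** By Lemma 4, $\widehat\sigma^2=1+O_p(n^{-1/2})$. All three penalties tend to zero in probability, so (7), (8) and Assumption 2 exclude underfitting.

(i) Since $NT/(N+T)\ge n/2$, both thresholds $NTg$ exceed $(m+n)(\ln n-1)$ w.p.a.1. Lemma 3 with $x^2=2\ln n-2$ shows that $\|e\|^2$ reaches this value with probability $O((\ln n)^{-1/2})$. Now apply (5) and (8).

(ii) The threshold is $(2\theta+o_p(1))\,n\ln n$. By Theorem 1(ii), (2) and (8), $\mu_{kmax}\ge(2-o_p(1))\,n\ln n$.

(iii) The threshold is $(1+o_p(1))\,m\ln n$, and (2) gives $(m+n\Delta)/(m\ln n)=2/c+o(1)$. The first claim follows from (7) and (8). The second follows from Theorem 1(ii) and (8). ∎

**Proof of Theorem 4.** (i) By Lemma 4 and $\sqrt m\le\sqrt n\,\Delta$, the threshold of $PC^*$ is
$$m+(1+\eta)n\Delta+O_p(\sqrt n\,\Delta)=m+\big(1+\eta+o_p(\eta)\big)n\Delta .$$
By (7) with $\delta=\eta/2$, and because $n^{-\eta/2}\to0$, it exceeds $\mu_{r+1}$ w.p.a.1.

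If $r\ge1$, condition on $S=RDQ'$ and put $\Gamma=R'eQ$. Then
$$R'XX'R=(D+\Gamma)(D+\Gamma)'+R'ee'R-\Gamma\Gamma'.$$
Each entry of $\Gamma$ has variance at most $n$, so $\|\Gamma\|=O_p(\sqrt n)$. For a unit vector $u$, the covariance of $e'u$ has trace $m$ and norm at most $n$. Hence (9) and polarization give $R'ee'R=mI_r+O_p(\sqrt{mn})$.

By (2), both $n$ and $\sqrt{mn}$ are $o(n\Delta)$. Therefore
$$\mu_r\ge\lambda_{\min}(R'XX'R)\ge m+(1+\varepsilon-o_p(1))\,n\Delta,$$
which exceeds the threshold w.p.a.1.

(ii) We use the truncated second moment method (see Ingster and Suslina, 2003). Let $x=(1-\varepsilon)n\Delta/n_1$. Draw $\omega$ uniformly from the $J$ homomorphisms, and independently draw $\xi$ uniformly from the sphere of radius $\sqrt x$ in $\mathbb R^d$. Set
$$S_{(h,i),t}=\xi_h\,\omega(i)\,\omega(t)/\sqrt{n_1}$$
on the labeled cells, and zero elsewhere. Then $S$ has rank one and $s_1(S)^2=n_1x=(1-\varepsilon)n\Delta$.

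Adding $S$ to $e^*$ replaces $f_h(y)$ by $f_h(y)+\xi_h\omega(y)/\sqrt{n_1}$. This shifts $Z_\omega$ by $\xi$ and leaves all orthogonal coordinates unchanged. The likelihood ratio is thus
$$\mathcal L=J^{-1}\sum_\omega\ell(Z_\omega),\qquad\ell(Z)=\exp(-x/2)\,E_\xi\cosh(\xi'Z).$$

Let $\tau=d+(1-\varepsilon/2)\Delta$. The function $\ell$ is increasing in $\|Z\|$ and has mean one under the law of $e^*$. Hence $\ell(Z)\le1/P[\chi^2_d\ge\tau]$ whenever $\|Z\|^2\le\tau$.

Obtain $\mathcal L_0\le\mathcal L$ by dropping the terms with $\|Z_\omega\|^2>\tau$. Under the law of $e^*$,
$$E\mathcal L_0=P[\|Z+\xi\|^2\le\tau]\to1,$$
because $\|Z+\xi\|^2$ has mean $d+x$ and variance $2d+4x=o(\Delta^2)$. By independence and Lemma 2,
$$\mathrm{var}\,\mathcal L_0\le\frac1{J\,P[\chi_d^2\ge\tau]}\to0 .$$
It follows that $E|\mathcal L-1|\le(1-E\mathcal L_0)+E|\mathcal L_0-1|\to0$. ∎

Under Assumption 5 the bound $v=n$ is no longer available, and the bound $\|U\|_q^2\le a(q+1)$ of Lemma 1 is too weak. The next lemma shows that the growth in $q$ essentially stops at a level determined by the number of rows.

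**Lemma 5.** *For all integers $k\ge1$ and $q\ge0$,*
$$\|U\|_q^2\le ak\Big[1+\binom qk\rho\Big],\qquad\rho=\sqrt{n\,(b/a)^k}.$$

**Proof.** Identify $\mathcal H_q$ isometrically with the symmetric tensors in $(\mathbb R^L)^{\otimes q}$ (Janson, 1997). Then $\partial_j^*\partial_l$ acts as the sum, over the $q$ tensor positions, of the matrix unit $E_{jl}$. Define the symmetric operator
$$H=\sum_{j,l}A_lA_j'\otimes E_{jl}\quad\text{on }\mathbb R^n\otimes\mathbb R^L .$$
Let $H_\nu$ denote $H$ acting on $\mathbb R^n$ and position $\nu$, and put $\bar H=\sum_{\nu=1}^qH_\nu$. The second sum in (6) is $\langle\psi,\bar H\psi\rangle$, so
$$\|U\|_q^2\le a+\|\bar H\| .$$

The quadratic form of $H$ is the form $B(y)$ in the proof of Lemma 1, so $\|H\|\le a$. The partial trace of $H^2$ over $\mathbb R^L$ is
$$\sum_{j,l}A_lA_j'A_jA_l'\le ab\,I_n. \tag{10}$$

Consider a word $H_{\nu_1}\cdots H_{\nu_h}$. Compute its Frobenius norm on the tensor product of $\mathbb R^n$ with only those positions that occur in the word. This bounds its operator norm on the full space.

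The empty word has Frobenius norm $\sqrt n$. Appending a position that has already occurred multiplies the norm by at most $a$. Appending a new position $\nu$ to a word $w$ multiplies it by at most $\sqrt{ab}$, since by (10)
$$\|(w\otimes I)H_\nu\|_F^2=tr[(w'w\otimes I)H_\nu^2]\le ab\,\|w\|_F^2 .$$
A word of length $h$ with exactly $k$ distinct positions therefore has operator norm at most $\rho a^h$.

Now read an arbitrary word from the left, and close a block as soon as it contains $k$ distinct positions. This splits the word uniquely into closed blocks and a remainder with at most $k-1$ distinct positions. With the convention $0^0=1$:

- there are at most $k\binom qk(k-1)^{h-1}$ closed blocks of length $h$, each of norm at most $\rho a^h$;
- there are at most $2^q(k-1)^h$ remainders of length $h$, each of norm at most $a^h$.

Expanding the powers of $\bar H$ into words gives, for $y>k-1$,
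$$\sum_{h\ge0}\frac{\|\bar H^h\|}{(ay)^h}\le\frac{2^qy}{y-k+1}\sum_{i\ge0}\Big[\frac{k\binom qk\rho}{y-k+1}\Big]^i .$$
The right side is finite when $y>k-1+k\binom qk\rho$. Since $\bar H$ is symmetric, $\|\bar H^h\|=\|\bar H\|^h$. Hence $\|\bar H\|\le a[k-1+k\binom qk\rho]$. ∎

**Proof of Theorem 5.** Here $a=m$, $b=n$ and $n=c^{\gamma-1}$.

*Upper bound.* If $\gamma$ has a finite limit, take $k=\lfloor\gamma\rfloor$. Because the limit is not one of $2,3,\dots$, there is a fixed $\delta>0$ such that eventually
$$k\ge(1+\delta)(\gamma-1). \tag{11}$$
If $\gamma\to\infty$, fix any $\delta>0$ and take $k=\lceil(1+\delta)\gamma\rceil$. Then (11) again holds.

Let $p=\lceil\ln n\cdot\ln c\rceil$. By (11), eventually $p\le2k\ln^2c$ and $n\le c^{k/(1+\delta)}$. Therefore
$$\binom pk\rho\le\big(6\,c^{-\delta/(2+2\delta)}\ln^2c\big)^k\to0,\qquad\frac{n(p+1)}{mk}\to0,\qquad n^{1/(2p)}\to1 .$$

On polynomials of degree at most $p$, multiplication by $e$ or by $e'$ has norm at most
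$$\Theta=\max_{q\le p}\|U\|_q+\max_{q\le p}\|W\|_q .$$
Lemma 5 and the bound $\|W\|_q^2\le n(q+1)$ from Lemma 1 give $\Theta\le\sqrt{mk}\,(1+o(1))$.

For a unit vector $u$, the number $u'E(ee')^pu$ is the squared $L^2$ norm of the result of $p$ alternating multiplications of $u$ by $e'$ and $e$. Hence $E\|e\|^{2p}\le n\Theta^{2p}$. Since $p\to\infty$, Markov's inequality gives $\|e\|^2\le mk(1+o_p(1))$. This proves the upper bound, because $\delta$ is arbitrary when $\gamma\to\infty$.

*Attainment.* Now let
$$k=1+\Big\lfloor\frac{\ln n}{1+\ln c}\Big\rfloor,\qquad L=\lfloor ck\rfloor-k+1 .$$
The hypotheses imply that $k/\lfloor\gamma\rfloor\to1$ and $L/(ck)\to1$.

Take the Hermite spaces in $L$ auxiliary variables. Let $D_l$ be the matrix of $\partial_l:\mathcal H_k\to\mathcal H_{k-1}$ in orthonormal bases. Its dimensions $n_0\times m_0$ satisfy
$$n_0=\binom{L+k-2}{k-1}\le\frac{(ck)^{k-1}}{(k-1)!}\le\exp\big((k-1)(1+\ln c)\big)\le n,\qquad m_0=n_0\,\frac{L+k-1}k\le m .$$
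We can therefore pad $\sqrt{n/k}\,\sum_lz_lD_l$ with zeros to obtain an $n\times m$ array $e$. Assumption 5 holds because
$$\sum_lD_lD_l'=(L+k-1)I\le ckI,\qquad\sum_lD_l'D_l=kI .$$

A rotation of the auxiliary variables turns $\sum_lz_l\partial_l$ into $\|z\|\partial_1$, whose norm on $\mathcal H_k$ is $\|z\|\sqrt k$. Since $L\to\infty$,
$$\|e\|^2=n\|z\|^2=nL(1+o_p(1))=m\lfloor\gamma\rfloor(1+o_p(1)).$$
The statements about penalties follow from (5) and (8), as in the proof of Theorem 2. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013), Eigenvalue Ratio Test for the Number of Factors, *Econometrica* **81**, 1203–1227.

Anderson, T. W. (1955), The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities, *Proceedings of the American Mathematical Society* **6**, 170–176.

Bai, J. and Ng, S. (2000), Determining the Number of Factors in Approximate Factor Models, working paper, Boston College. Revised version in *Econometrica* **70** (2002), 191–221.

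Bai, J. and Ng, S. (2023), Approximate Factor Models with Weaker Loadings, *Journal of Econometrics* **235**, 1893–1916.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023), Matrix Concentration Inequalities and Free Probability, *Inventiones Mathematicae* **234**, 419–487.

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026), Matrix Concentration and Equivalent Operators on Fock Spaces, arXiv:2610.01982.

Brailovskaya, T. and van Handel, R. (2024), Extremal Random Matrices with Independent Entries and Matrix Superconcentration Inequalities, arXiv:2401.06284.

Eaton, M. L. (1974), A Probability Inequality for Linear Combinations of Bounded Random Variables, *Annals of Statistics* **2**, 609–614.

Flajolet, P. (1980), Combinatorial Aspects of Continued Fractions, *Discrete Mathematics* **32**, 125–161.

Gersing, P., Barigozzi, M., Rust, C. and Deistler, M. (2023), The Canonical Decomposition of Factor Models: Weak Factors are Everywhere, arXiv:2307.10067.

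Haagerup, U. and Musat, M. (2007), On the Best Constants in Noncommutative Khintchine-Type Inequalities, *Journal of Functional Analysis* **250**, 588–624.

Haagerup, U. and Thorbjørnsen, S. (1999), Random Matrices and K-Theory for Exact C\*-Algebras, *Documenta Mathematica* **4**, 341–450.

Ingster, Y. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.

Meckes, M. W. (2007), On the Spectral Norm of a Random Toeplitz Matrix, *Electronic Communications in Probability* **12**, 315–325.

Meckes, M. W. (2012), The Spectra of Random Abelian G-Circulant Matrices, *ALEA* **9**, 435–450.

Onatski, A. (2010), Determining the Number of Factors from Empirical Distribution of Eigenvalues, *Review of Economics and Statistics* **92**, 1004–1016.

Onatski, A., Moreira, M. J. and Hallin, M. (2013), Asymptotic Power of Sphericity Tests for High-Dimensional Data, *Annals of Statistics* **41**, 1204–1231.

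Pinelis, I. (1994), Extremal Probabilistic Problems and Hotelling's $T^2$ Test Under a Symmetry Condition, *Annals of Statistics* **22**, 357–368.

Sen, A. and Virág, B. (2013), The Top Eigenvalue of the Random Toeplitz Matrix and the Sine Kernel, *Annals of Probability* **41**, 4050–4079.

Tropp, J. A. (2015), An Introduction to Matrix Concentration Inequalities, *Foundations and Trends in Machine Learning* **8**, 1–230.
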